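# Short-Sighted Probabilistic Planning: Termination and Optimality from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) solves a Stochastic Shortest Path Problem (SSP) through a sequence of small subproblems, each of which uses the current value estimates as terminal costs. Trevizan and Veloso [1] gave general conditions on the subproblems under which SSiPP terminates and is asymptotically optimal for every admissible heuristic. In this paper, we give an elementary, self-contained proof of their result. On the states visited infinitely often, the limit inferior of the estimates satisfies the Bellman inequality of a single policy. Evaluating this inequality at a minimum gives termination, and iterating it gives optimality. The proof needs no convergence theorem for value iteration. It also needs no monotonicity of the estimates, which we show can fail even for the zero heuristic.

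## 1 Introduction

A planner that interleaves planning and execution improves its value estimates only in the part of the state space to which those estimates lead it. Its analysis must therefore exclude two outcomes: wandering forever without reaching a goal, and settling on a suboptimal route.

One approach is to study the states visited infinitely often. For deterministic real-time search, Korf [2] proves termination by considering a state of least value on an endlessly repeated cycle; Thomas and Ruml [3] give a recent general framework for such completeness results. For Real-Time Dynamic Programming (RTDP), Barto, Bradtke and Singh [4] restrict the SSP to the states visited infinitely often and apply the convergence theorem for asynchronous value iteration (see [5]) to the restricted problem.

Another approach is to charge the planner's mistakes to changes in its estimates. Efroni, Ghavamzadeh and Mannor [6] obtain regret bounds in this way for RTDP with look-ahead in finite-horizon problems. Their argument uses the fact that each estimate moves in only one direction.

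For SSiPP, introduced in [7] and developed further in [8], Trevizan and Veloso [1] proceed in three steps. They interpret the solution of a subproblem as Bellman updates on the original SSP (their Lemma 2). They obtain termination by arguing that some estimate would otherwise diverge (their Theorem 3). Finally, they obtain optimality from the convergence theorem for asynchronous value iteration (their Corollary 4). The first two steps appeal to monotonicity of the estimates.

In this paper, we derive their Theorem 3 and Corollary 4 from one inequality, dispensing with the reduction to Bellman updates, the divergence argument and the convergence theorem. Each iteration of SSiPP leaves behind values that satisfy the linear equation of the policy just computed, and we take the limit inferior of that equation. We borrow the set of states visited infinitely often from [4] and the use of a state of least value from [2]. Passing to a lower limit to obtain a supersolution is a familiar device in the analysis of approximation schemes [9], and bounding the cost of a policy by a supersolution is standard in dynamic programming [5]. Our contribution is to show that these elementary steps suffice for SSiPP.

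Section 2 fixes the notation and Section 3 describes the subproblems. Section 4 states the algorithm and contains the proof. Section 5 gives examples concerning monotonicity and the exact form of the statement, and Section 6 concludes.

## 2 Background

An SSP $\mathbb S=\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ consists of a finite state set $\mathsf S$, an initial state $s_0$, a goal set $\mathsf G\subseteq\mathsf S$, a finite action set $\mathsf A$, transition probabilities $P(s'|s,a)$ and costs $C(s,a,s')\in(0,\infty)$. Execution stops at a goal, and we exclude the trivial case $s_0\in\mathsf G$. The *successors* of $(s,a)$ are the states $s'$ with $P(s'|s,a)>0$. For $V:\mathsf S\to\mathbb R$, we write

$$Q_V(s,a)=\sum_{s'}P(s'|s,a)\,\bigl[C(s,a,s')+V(s')\bigr].$$

A *policy* $\pi$ is a possibly partial map from states to actions. We denote by $\mathsf S(\pi,s)$ the set of states reachable from $s$ under $\pi$, including $s$. The policy is *proper at* $s$ if following it from $s$ leads to a goal with probability one, and $V^\pi(s)$ then denotes its expected total cost.

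If $\pi$ can reach a goal from every state of $\mathsf S(\pi,s)$, then it is proper at $s$ and $V^\pi(s)<\infty$. Indeed, each block of $|\mathsf S|$ steps then reaches a goal with probability bounded away from zero.

**Definition 1** (reachability assumption). *From every state, some trajectory of positive probability leads to a goal.*

Under this assumption, choosing at each state the first action of such a trajectory with the fewest steps gives a policy that is proper everywhere. The *optimal value* $V^*(s)$ is the minimum of $V^\pi(s)$ over the finitely many policies proper at $s$. It is also the solution of Bellman's equation [10], although we do not use this fact. A policy is *optimal* if it attains $V^*(s_0)$.

A heuristic $H:\mathsf S\to\mathbb R$ is *admissible* if $H\le V^*$ and $H=0$ on $\mathsf G$. The second requirement is automatic when $H\ge0$.

## 3 Short-Sighted SSPs

A short-sighted SSP keeps the original dynamics on a set of states and uses a value estimate to account for the cost incurred after leaving that set.

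**Definition 2** (short-sighted SSP). *Let $\hat s\notin\mathsf G$ and $V:\mathsf S\to\mathbb R$. A short-sighted SSP with root $\hat s$ and estimate $V$ is a tuple $\langle\mathsf S',\hat s,\mathsf G',\mathsf A,P',C'\rangle$, with $\mathsf G'\subseteq\mathsf S'\subseteq\mathsf S$, whose interior $\mathsf I=\mathsf S'\setminus\mathsf G'$ satisfies:*

1. *$\mathsf I\cap\mathsf G=\emptyset$;*
2. *$\hat s\in\mathsf I$; and*
3. *for $s\in\mathsf I$ and $a\in\mathsf A$, all successors of $(s,a)$ lie in $\mathsf S'$ and have the same probabilities under $P'$ as under $P$.*

*The cost $C'(s,a,s')$ equals $C(s,a,s')+V(s')$ if $s'\in\mathsf G'$, and $C(s,a,s')$ otherwise.*

Conditions 1–3 are the sufficient conditions of [1, Definition 5], and the costs are those of [1, Definitions 3 and 4]. In the depth-based model, the interior consists of the non-goal states fewer than $t$ actions away from the root. In the trajectory-based model, it consists of the non-goal states reached from the root by a trajectory of probability at least $\rho$.

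Following a policy $\sigma$ in a short-sighted SSP thus means following it in $\mathbb S$ until the first time $\tau$ at which the state $X_\tau$ lies outside $\mathsf I$, and then paying $V(X_\tau)$. If $\sigma$ leaves $\mathsf I$ from $s$ with probability one, its short-sighted value is

$$J^\sigma(s)=\mathbb E^\sigma_s\bigl[\text{cost in }\mathbb S\text{ of the first }\tau\text{ steps}+V(X_\tau)\bigr].\tag{1}$$

## 4 Termination and Optimality of SSiPP

Algorithm 1 describes one *run* of SSiPP. As in [1], the solver in line 2 is exact. It returns a policy $\hat\pi$ that is proper at the root of the short-sighted SSP, together with the values $\hat V(s)=J^{\hat\pi}(s)=\min_\sigma J^\sigma(s)$ of the interior states that $\hat\pi$ can reach. The choice of subproblem and the breaking of ties may be randomized and may depend on the whole history.

> **Algorithm 1:** SSiPP [1, 7], with input $\mathbb S$ and an estimate $V$.
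>
> Set $s\leftarrow s_0$. While $s\notin\mathsf G$:
>
> 1. Generate a short-sighted SSP with root $s$ and estimate $V$.
> 2. Solve it optimally, obtaining $\hat\pi$ and $\hat V$.
> 3. Set $V(s')\leftarrow\hat V(s')$ at every interior state $s'$ that $\hat\pi$ can reach from the root in this subproblem.
> 4. Execute $\hat\pi$ until a state of $\mathsf G'$ is reached, and let $s$ be that state.
>
> Return $V$.

Throughout this section, $\mathbb S$ satisfies the reachability assumption and $H$ is admissible. We start with $V=H$ and, whenever a run ends, start another with the returned estimate. The iterations of the loop are numbered $n=0,1,2,\dots$ consecutively across runs, so the numbering does not presuppose that any run ends. For iteration $n$, let

- $V_n$ be the estimate at its start, and $\pi_n$ the computed policy;
- $\mathsf E_n$ be the set of states that $\pi_n$ can reach from the root in the subproblem; and
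- $\mathsf D_n\subseteq\mathsf E_n$ be the interior states among them, i.e., the states updated in line 3.

The states *visited* in an iteration are those of the trajectory executed in line 4, including both endpoints.

After line 3, the stored values are those of $\pi_n$ on $\mathsf D_n$ and the unchanged terminal costs on $\mathsf E_n\setminus\mathsf D_n$. Conditioning (1) on the first step therefore gives

$$V_{n+1}(s)=Q_{V_{n+1}}\bigl(s,\pi_n(s)\bigr)\qquad\text{for all }s\in\mathsf D_n.\tag{2}$$

**Lemma 1.** *With probability one, every iteration ends, and every $V_n$ is admissible and bounded below by $m=\min_sH(s)$.*

*Proof.* Suppose that $V_n$ is admissible and $V_n\ge m$, as is the case for $n=0$. Let $s$ be an interior state and let $\sigma$ attain $V^*(s)$. With probability one, $\sigma$ reaches $\mathsf G$ and hence leaves the interior. Thus the subproblem has proper policies, the solver returns one, and line 4 ends with probability one. At the state where $\sigma$ exits, $V_n\le V^*\le V^\sigma$. For $s\in\mathsf D_n$, equation (1) and the positivity of costs now give

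$$m\le V_{n+1}(s)\le J^\sigma(s)\le V^\sigma(s)=V^*(s).$$

All other values, including those on $\mathsf G$, are unchanged. $\square$

Let $\mathsf R$ be the set of states visited in infinitely many iterations, which is nonempty because $\mathsf S$ is finite, and define

$$L(s)=\liminf_{n\to\infty}V_n(s).$$

By Lemma 1, $L$ is finite and vanishes on $\mathsf G$.

**Lemma 2.** *With probability one, there is a policy $\pi$ such that, for every $s\in\mathsf R\setminus\mathsf G$, all successors of $(s,\pi(s))$ lie in $\mathsf R$ and*

$$L(s)\ge Q_L\bigl(s,\pi(s)\bigr).\tag{3}$$

*Proof.* Let $p$ be the smallest positive transition probability. Given the history up to the choice of $\pi_n$, each state of $\mathsf E_n$ is visited in iteration $n$ with probability at least $\delta=p^{|\mathsf S|}$. Hence, for fixed $s$ and $N$, the probability that there are at least $k$ iterations $n\ge N$ with $s\in\mathsf E_n$, and that the first $k$ of them all miss $s$, is at most $(1-\delta)^k$. Let $k\to\infty$ and take the union over $s$ and $N$. It follows that, with probability one, every state belonging to infinitely many $\mathsf E_n$ belongs to $\mathsf R$. Fix an execution with this property.

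Let $s\in\mathsf R\setminus\mathsf G$. When $s$ is visited in iteration $n$, either $s\in\mathsf D_n$, or $s$ is the next root and so $s\in\mathsf D_{n+1}$. Thus $s$ is updated infinitely often. Its value changes only at updates, so there is an infinite sequence of indices $n$ with $s\in\mathsf D_n$ along which $V_{n+1}(s)\to L(s)$. Since $\mathsf A$ is finite, we may thin this sequence so that $\pi_n(s)$ is constant. Call this action $\pi(s)$.

Each successor $s'$ of $(s,\pi(s))$ lies in $\mathsf E_n$ for all these $n$, hence in $\mathsf R$. Moreover, the limit inferior of $V_{n+1}(s')$ along the sequence is at least $L(s')$. Taking the limit inferior of (2) along the sequence gives (3). $\square$

The sequence of indices may depend on $s$, since $L$ is a lower bound for the limit along every subsequence. This is why we need not know in advance that the estimates converge.

**Theorem 3.** *If $\mathbb S$ satisfies the reachability assumption, $H$ is admissible and the subproblems satisfy Definition 2, then with probability one every run of SSiPP terminates.*

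*Proof.* Take $\pi$ from Lemma 2 and any $s\in\mathsf R$. Let $u$ minimize $L$ on $\mathsf S(\pi,s)\subseteq\mathsf R$. If $u$ were not a goal, then (3) and the positivity of costs would give

$$L(u)\ge Q_L\bigl(u,\pi(u)\bigr)>L(u).$$

So $u$ is a goal, and it is visited infinitely often. Each such visit ends a run. Since the runs are consecutive, all of them end. $\square$

**Corollary 4.** *Under the same assumptions, with probability one, $V_n(s)\to V^*(s)$ for all $s\in\mathsf R$, and $\mathsf R\supseteq\mathsf S(\pi^*,s_0)$ for an optimal policy $\pi^*$. In particular, the estimates returned by successive runs converge to $V^*$ on $\mathsf S(\pi^*,s_0)$.*

*Proof.* Fix an execution as above, so that $\mathsf R$, $L$ and $\pi$ are fixed. The preceding proof shows that $\pi$ can reach a goal from every state of $\mathsf R$. As it never leaves $\mathsf R$, it is proper at every $s\in\mathsf R$. Let $Y_0=s,Y_1,\dots$ be the Markov chain of $\pi$, stopped at $\mathsf G$. Applying (3) $k$ times gives

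$$L(s)\ge\mathbb E^\pi_s\bigl[\text{cost of the first }k\text{ steps}+L(Y_k)\bigr].$$

The right side tends to $V^\pi(s)$, because $\pi$ is proper and $L$ is bounded and vanishes on $\mathsf G$. Together with Lemma 1, this yields

$$V^*(s)\le V^\pi(s)\le\liminf_nV_n(s)\le\limsup_nV_n(s)\le V^*(s),$$

so equality holds throughout. By Theorem 3 there are infinitely many runs, and each visits $s_0$. Hence $s_0\in\mathsf R$, and we can take $\pi^*=\pi$. $\square$

The planner's actions also become optimal. If $a$ is executed at $s$ infinitely often, then $s$ and the successors of $(s,a)$ lie in infinitely many $\mathsf E_n$, hence in $\mathsf R$. Passing to the limit in (2) gives $V^*(s)=Q_{V^*}(s,a)$.

## 5 Examples

The following examples are not needed for the proof. All of them use $H=0$ and a single goal $g$.

### 5.1 The estimates can decrease

Consider the SSP with the following deterministic actions, labeled by their costs:

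$$s_0\xrightarrow{1}x\xrightarrow{2}g,\qquad s_0\xrightarrow{1}y\xrightarrow{1}z\xrightarrow{1}s_0.$$

Use depth-based subproblems with $t=2$. The first interior is $\{s_0,x,y\}$. The route to $z$ costs 2 and the route to $g$ costs 3, so SSiPP sets $V_1(s_0)=2$ and $V_1(y)=1$, leaves $V_1(x)=0$, and moves to $z$. The second interior is $\{z,s_0\}$, with $x$ and $y$ as artificial goals. Therefore

$$V_2(s_0)=\min\{1+0,\;1+1\}=1<V_1(s_0).$$

Also $V_2(z)=2$, whereas a Bellman update of $V_1$ at $z$ gives 3. The proof of [1, Lemma 2] asserts that the new value is at least the old value and at least its Bellman update. Both inequalities can thus fail for the algorithm as printed. Section 4 shows that the conclusions of [1] hold nonetheless.

The same decrease occurs for trajectory-based subproblems with $\rho=1/2$, if all costs are halved and each action leaves the state unchanged with probability $1/2$.

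### 5.2 The form of the statement

Two qualifications are implicit in [1], and neither can be dropped. First, termination holds with probability one rather than on every trajectory. If the only action at $s_0$ leads to $g$ or back to $s_0$ with equal probability, then an infinite trajectory exists.

Second, when there are several optimal policies, convergence need not hold along all of them. Consider

$$s_0\xrightarrow{2}g,\qquad s_0\xrightarrow{1}x\xrightarrow{1}g,$$

with the whole SSP as the subproblem. If the solver always returns the direct route, then $V_n(x)=0$ for all $n$, although $V^*(x)=1$ and $x$ lies on an optimal route. When the optimal policy is unique, Corollary 4 gives convergence on all the states it reaches.

## 6 Conclusion

We proved that SSiPP terminates and is asymptotically optimal for every admissible heuristic and every generator of short-sighted SSPs satisfying the conditions of Trevizan and Veloso. Optimality of the subproblem solutions is used only to keep the estimates admissible. The rest follows from the policy evaluation equation (2) and its limit inferior (3), without monotonicity or the theory of asynchronous value iteration.

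## References

[1] F. W. Trevizan and M. M. Veloso. Trajectory-based short-sighted probabilistic planning. In *Advances in Neural Information Processing Systems 25 (NIPS)*, 2012.

[2] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42(2-3):189–211, 1990.

[3] D. W. Thomas and W. Ruml. Learning, commitment, and completeness in real-time heuristic search. In *Proc. of the 19th International Symposium on Combinatorial Search (SoCS)*, 2026. doi:10.1609/socs.v19i1.43085.

[4] A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72(1-2):81–138, 1995.

[5] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[6] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *Advances in Neural Information Processing Systems 33 (NeurIPS)*, 2020. arXiv:1909.04236.

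[7] F. W. Trevizan and M. M. Veloso. Short-sighted stochastic shortest path problems. In *Proc. of the 22nd International Conference on Automated Planning and Scheduling (ICAPS)*, 2012.

[8] F. W. Trevizan and M. M. Veloso. Depth-based short-sighted stochastic shortest path problems. *Artificial Intelligence*, 216:179–205, 2014.

[9] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4(3):271–283, 1991.

[10] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.
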